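# Fixed-Effects Logit under Markov Feedback and Its Identification Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

> The fixed-effects logit model measures how heterogeneous agents respond to a covariate when each agent is observed for a few periods. The classical method fails when an agent's choices feed back into her future covariates. Under unrestricted feedback, the response coefficient is not identified at any panel length. Under agent-specific Markov feedback, conditional likelihood still fails at every length. We determine when Markov feedback permits identification. Following an idea of Tian et al. (2014), we group a covariate, a choice and the next covariate into one step of a time-homogeneous chain. We show that signed combinations of its paths reproduce a controlled experiment, up to a positive reweighting of the agents. If the covariate takes $K$ values and the feedback rule is constant over time, this identifies the coefficient in closed form from $2K-1$ periods, under arbitrary heterogeneity. We prove that $2K-2$ periods are not enough. We also prove that no number of periods is enough if the Markov rule may change over time. The positive result extends to dynamic and multinomial logit models.

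## 1 Introduction

Many data sets follow a large number of agents for a short time. In each period an agent faces some condition, such as a price or a rating, and makes a choice. The analyst wants to know how strongly the condition affects the choice.

Two features make this difficult. Agents differ in unobserved ways, and a short record cannot reveal an individual's type. Moreover, today's choice affects tomorrow's condition, through a rule that also differs between agents. We call the task of recovering the common response from such records *response identification under feedback* (RIF).

### 1.1 Examples of RIF

In sponsored search, an advertiser sees the position of her ad and decides whether to raise her bid. The decision affects her next position, in a way that depends on her own competitors.

In crowdsourcing, a worker decides whether to accept a task at the pay offered. Acceptance affects the next offer, in a way that depends on the worker's skills.

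In labor economics, health affects the decision to work. Work in turn affects later health, by an amount that varies between people.

### 1.2 Identification Analysis for RIF

The standard model is a logit with an individual intercept. Without feedback, conditioning on the number of positive choices removes the intercept, and two periods suffice (Rasch 1960; Chamberlain 1980). Allowing feedback in nonlinear panel models is a long-standing problem (Arellano and Honoré 2001; Chamberlain 2022).

Bonhomme, Dano and Graham (2023) proved that, with unrestricted heterogeneous feedback, point identification fails for every number of periods, even for one binary covariate. They proposed Markovian feedback as a natural restriction. This leaves the question that we answer: *does heterogeneous Markov feedback allow point identification from a panel of fixed length, and if so, from what length?*

### 1.3 Related Work

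Besides Bonhomme, Dano and Graham (2023), the closest work is Shin (2025), which studies logit panels with heterogeneous first-order Markov feedback. Its conclusions for that general model are negative. In particular, conditional likelihood cannot identify the covariate coefficient at any panel length. Identification is obtained there under further restrictions. Bonhomme, Dano and Graham (2025) characterize the moment conditions that are valid under arbitrary feedback.

Other positive results use a special regressor (Honoré and Lewbel 2002), restrictions on the individual effects or on the law of the covariates (Arellano and Carrasco 2003; Pigini and Bartolucci 2022), or finitely many types with rank conditions (Kasahara and Shimotsu 2009). We need none of these.

The search for moment conditions beyond conditional likelihood follows Bonhomme (2012). For dynamic logit models with strictly exogenous covariates, such conditions were found by Honoré and Weidner (2020) and Kitazawa (2022).

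Our starting point comes from learning theory. Tian et al. (2014) model agent behavior as a Markov chain in a random environment that itself depends on the current state. They obtain a time-homogeneous chain by grouping the environment, the state and the next state, and use it to bound prediction error along one long trajectory. We apply this construction to many short trajectories, each with its own transition law.

### 1.4 Our Results

Let the covariate take $K\ge2$ values.

First, we prove a *rewinding theorem* for the grouped chain. It gives statistics whose means are the outcome probabilities of an experiment in which the analyst sets the covariates, multiplied by a common positive weight.

Second, we deduce that $2K-1$ periods identify the coefficient, with an explicit estimator that converges at rate $n^{-1/2}$ in the number of agents. For a binary covariate $X_t$ and binary choices $Y_t$, the formula is

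$$
e^{\theta}=\frac{E\big[I_{01}(1-Y_1)Y_2+I_{001}(Y_2-Y_1)Y_3\big]}{E\big[I_{01}Y_1(1-Y_2)+I_{001}(Y_1-Y_2)(1-Y_3)\big]}, \tag{1}
$$

where $I_{01}$ and $I_{001}$ indicate that the covariate sequence begins with $0,1$ and with $0,0,1$.

Third, we prove that $2K-1$ is the exact threshold for every $K$. We also show that time-homogeneity is essential: under time-varying Markov feedback, identification fails at every length.

To our knowledge, these are the first fixed-length point identification result and the first exact period threshold for this model with unrestricted heterogeneity.

## 2 Response Identification under Feedback

### 2.1 Choices and Covariates: A Chain in a Random Environment

We observe $n$ independent and identically distributed agents for $T$ periods. An agent's record is $(X_1,Y_1,\dots,X_T,Y_T)$, where $Y_t\in\{0,1\}$ and $X_t$ lies in a set $\mathcal X\subset\mathbb R^d$ of size $K$. Each agent has an unobserved type $\xi=(\alpha,G)$, and

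$$
\Pr(Y_t=1\mid X_{1:t},Y_{1:t-1},\xi)=p_{X_t},\qquad p_x=\frac{e^{\alpha+\theta\cdot x}}{1+e^{\alpha+\theta\cdot x}}, \tag{2}
$$

$$
\Pr(X_{t+1}=x'\mid X_{1:t},Y_{1:t},\xi)=G(x'\mid X_t,Y_t). \tag{3}
$$

We write $P(1\mid x)=p_x$ and $P(0\mid x)=1-p_x$. We assume:

**(A.1)** Every entry of $G$ is positive.

**(A.2)** Every value of $X_1$ has positive probability, and the differences of points of $\mathcal X$ span $\mathbb R^d$.

The joint law of $(\alpha,G,X_1)$ is otherwise arbitrary. In particular, agents need not start in a stationary distribution.

For a fixed type, the covariate moves by the matrix $G(\cdot\mid\cdot,Y_t)$, and $Y_t$ is a function of $X_t$ and an independent shock. This is the structure studied by Tian et al., with our covariate as their state and our choice as their environment.

### 2.2 Identifying the Response Coefficient

The *identified set* consists of all $\theta'$ that, together with some law of $(\xi,X_1)$, generate the true law of a record. The coefficient is *identified* if this set is $\{\theta\}$. A *statistic* is a real function of one record.

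The type space is the product of $\mathbb R$ and $2K$ open simplices. Interiors of sets of types are taken in this space.

## 3 Identification Bounds for RIF

The main result is Theorem 3.5. Section 3.1 constructs the grouped chain and proves the rewinding theorem. Section 3.2 derives identification and a convergence rate. Section 3.3 proves the matching lower bound, and Section 3.4 treats time-varying feedback. Table 1 collects the notation.

### 3.1 Constructing and Rewinding the Grouped Chain

Define

$$
w(x,y;x')=P(y\mid x)\,G(x'\mid x,y).
$$

**Lemma 3.1.** *Given the type, the triples $(X_t,Y_t,X_{t+1})$ form a time-homogeneous Markov chain. Given also $X_1=x_1$, the record begins with $(x_1,y_1,\dots,x_{m+1},y_{m+1})$ with probability*

$$
P(y_{m+1}\mid x_{m+1})\prod_{t=1}^m w(x_t,y_t;x_{t+1}). \tag{4}
$$

*Proof.* By (2) and (3), the conditional law of $(Y_t,X_{t+1})$ given the history up to $X_t$ is $w(X_t,\cdot\,;\cdot)$. ∎

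Thus a record is a walk whose edges carry labels $y$, and an edge has the same weight whenever it is used. A product of edge weights is therefore a probability whenever its edges can be arranged into one walk from the initial state.

We use this fact in a more general setting. A *labelled chain* has a set $\mathcal Z$ of $S$ states, a finite set of outcomes, and a known set of edges $(z,y;z')$ forming a strongly connected graph. The edges have positive weights $w$, which sum to one at each state. In each period we observe the state and the outcome. Put

$$
P(y\mid z)=\sum_{z'}w(z,y;z'),\qquad W(z,z')=\sum_y w(z,y;z').
$$

Formula (4) holds for every labelled chain. For a walk $\gamma$ in the state graph, let $|\gamma|$ be its number of steps and $W(\gamma)$ the product of $W$ along it.

Let $\tau_z$ be the determinant of $I-W$ with row and column $z$ deleted. The corresponding submatrix of $W$ has spectral radius below one, so $\tau_z>0$.

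**Theorem 3.2 (Rewinding).** *Fix an initial state $s$ and states $z_1,\dots,z_r$, with $r\ge2$. Let $\gamma$ be a walk from $s$ to $z_1$ that visits every state except possibly $z_2$. For all outcomes $y_1,\dots,y_r$, there is an integer-valued statistic $\varphi_{y_1\dots y_r}$ of the first $|\gamma|+(r-1)S+1$ periods such that, for every choice of weights,*

$$
E_{w,s}\,\varphi_{y_1\dots y_r}=\omega(w)\prod_{i=1}^rP(y_i\mid z_i),
\qquad
\omega(w)=W(\gamma)\prod_{i=2}^r\tau_{z_i}>0 .
$$

*Proof.* Let $A$ be the adjugate of $I-W$. We use two classical facts about it, related to the Markov chain tree theorem.

First, $(I-W)A=0$, and the kernel of $I-W$ consists of the constant vectors. So each column of $A$ is constant:

$$
A(v,z)=A(z,z)=\tau_z. \tag{5}
$$

Second, the cofactor formula gives

$$
A(v,z)=\sum_{\sigma:\ \sigma(z)=v}\operatorname{sgn}(\sigma)\prod_{u\ne z}(I-W)(u,\sigma(u)),
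$$

where $\sigma$ ranges over permutations of $\mathcal Z$. Hence $A(v,z)$ is an integer combination of monomials in $w$ of degree at most $S-1$. The edges of each monomial form a path from $v$ to $z$, empty if $v=z$, together with some directed cycles.

Now consider the polynomial

$$
W(\gamma)\prod_{i=1}^{r-1}\Big(\sum_v w(z_i,y_i;v)\,A(v,z_{i+1})\Big). \tag{6}
$$

By (5), its value is $\omega(w)\prod_{i<r}P(y_i\mid z_i)$.

Each monomial of (6) consists of some cycles and a main walk. The main walk follows $\gamma$, passes through $z_2,\dots,z_r$, and ends at $z_r$. It visits every state, so every cycle can be spliced into it. The monomial is therefore the weight of a single labelled walk from $s$ to $z_r$ with at most $|\gamma|+(r-1)S$ steps.

Choose one such walk for each monomial. Replace the monomial by the indicator that the record begins with this walk and then has outcome $y_r$. By (4), the resulting statistic has mean equal to (6) times $P(y_r\mid z_r)$. ∎

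### 3.2 Identification and Convergence Bound

**Theorem 3.3.** *Assume (A.1), (A.2) and $T\ge2K-1$. For any distinct $a,b\in\mathcal X$, there are statistics $\varphi^+$ and $\varphi^-$, depending on no unknown quantity, whose means are positive and satisfy*

$$
\theta\cdot(b-a)=\log\frac{E\varphi^+}{E\varphi^-}. \tag{7}
$$

*In particular, $\theta$ is identified.*

*Let $M$ bound $|\varphi^\pm|$, and let $\kappa=\min(E\varphi^+,E\varphi^-)$. Let $\widehat D$ be the right side of (7) with sample means in place of expectations, or $0$ if either sample mean is not positive. For $0<\epsilon\le2$,*

$$
\Pr\big(|\widehat D-\theta\cdot(b-a)|>\epsilon\big)\le4\exp\Big(-\frac{n\kappa^2\epsilon^2}{32M^2}\Big).
$$

*Proof.* If $K=2$, take $s=a$ and let $\gamma$ be the empty walk. If $K\ge3$, take $s\notin\{a,b\}$, and let $\gamma$ run from $s$ to $a$, visiting each point of $\mathcal X\setminus\{b\}$ once. In both cases $|\gamma|=K-2$.

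Apply Theorem 3.2 with $(z_1,z_2)=(a,b)$. It uses $(K-2)+K+1=2K-1$ periods. Put

$$
\varphi^+=\mathbf 1\{X_1=s\}\varphi_{01},\qquad \varphi^-=\mathbf 1\{X_1=s\}\varphi_{10}.
$$

Given the type and $X_1=s$, their means are $\omega(1-p_a)p_b$ and $\omega p_a(1-p_b)$. Both are positive, and by (2) the first is $e^{\theta\cdot(b-a)}$ times the second. Integrating over types gives (7). By (A.2), these differences determine $\theta$.

By Hoeffding's inequality, each sample mean is within $\kappa\epsilon/4$ of its expectation, except with probability at most $2\exp(-n\kappa^2\epsilon^2/(32M^2))$. When both are, each logarithm has error at most $\epsilon/2$, because $|\log(1+u)|\le2|u|$ for $|u|\le1/2$. ∎

**Remark.** For $\mathcal X=\{0,1\}$ and $s=a=0$, the identity behind (6) is

$$
W(0,1)P(y\mid0)=w(0,y;1)+w(0,y;0)W(0,1)-W(0,0)w(0,y;1).
$$

Given the type and $X_1=0$, the right side is the mean of

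$$
I_{01}\mathbf 1\{Y_1=y\}+I_{001}\big(\mathbf 1\{Y_1=y\}-\mathbf 1\{Y_2=y\}\big).
$$

All three walks end at covariate $1$. Reading the choice made there gives (1). The statistic combines paths of different lengths with opposite signs, so the failure of conditional likelihood does not apply to it.

Theorem 3.2 does not use the logit form, and it gives a general transfer principle.

**Corollary 3.4.** *Consider a model in which a common parameter $\beta$ restricts each agent's labelled chain to a set $\mathcal M_\beta$ of weights. Suppose that, for arbitrary distributions of agents on these sets, $\beta$ is identified by an experiment that draws outcomes independently from each agent's $P(\cdot\mid z_1),\dots,P(\cdot\mid z_r)$. Then $\beta$ is identified from a fixed number of periods of the uncontrolled chain, for any joint law of weights and initial state.*

*Proof.* We may assume $r\ge2$, since an extra draw loses no information. Take $T$ large enough for Theorem 3.2 to apply from every initial state.

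Suppose that two populations, with parameters $\beta$ and $\beta'$, give the same law of records. Condition on an initial state of positive probability. By Theorem 3.2, the populations have the same values of $E[\omega\prod_iP(y_i\mid z_i)]$. Summing over outcomes shows that they have the same $E\omega>0$.

Reweight each population by $\omega/E\omega$. The new populations remain on $\mathcal M_\beta$ and $\mathcal M_{\beta'}$, and they give the same law in the experiment. Hence $\beta=\beta'$. ∎

The corollary covers multinomial logit with individual intercepts, where two draws identify each difference of indices as in (7). It also covers any fixed number of lags in the choice and feedback rules, by putting the lags into the state.

For example, consider the dynamic logit with index $\alpha+\lambda Y_{t-1}+\theta\cdot X_t$. Its states $(Y_{t-1},X_t)$ form a complete graph on $2K$ points. If every initial state has positive probability, the proof of Theorem 3.3 identifies $(\lambda,\theta)$ from $Y_0$ and $4K-1$ further periods.

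### 3.3 The Matching Lower Bound

**Theorem 3.5 (Exact Threshold).** *Assume (A.1) and (A.2).*

1. *If $T\ge2K-1$, then $\theta$ is identified.*
2. *Let $T\le2K-2$. Suppose that the numbers $\theta\cdot x$, $x\in\mathcal X$, are distinct, and that for each $s$ the support of $\xi$ given $X_1=s$ has nonempty interior. Then the identified set contains a neighborhood of $\theta$.*

Part 1 is Theorem 3.3. Part 2 follows from three lemmas. The first bounds the degree of certain polynomials. The second deduces that short panels have no informative moment condition. The third constructs observationally equivalent populations.

Fix the initial state $s$. We now regard $w$ as a matrix of real variables, with rows indexed by $(x,y)\in\mathcal X\times\{0,1\}$ and columns indexed by $\mathcal X$. Introduce a further vector of variables $h\in\mathbb R^{\mathcal X}$. A *walk form* of degree $m$ is a linear combination of the monomials

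$$
h_{x_{m+1}}\prod_{t=1}^m w(x_t,y_t;x_{t+1}),\qquad x_1=s.
$$

Let $\mathcal V=\{(w,h):h\ne0,\ wh=0\}$.

**Lemma 3.6.** *Let $a\ne b$, and let $\Xi$ be a walk form of degree $m$ whose walks all visit both $a$ and $b$. Suppose that $\Xi$ vanishes at every point of $\mathcal V$ with $h_ah_b=0$, but not on all of $\mathcal V$. Then $m\ge2K-3$.*

*Proof.* **Step 1: admissible functions.** For nonempty $C\subseteq\mathcal X$, define $\mathcal V_C$ like $\mathcal V$, keeping all rows of $w$ but only the columns, and the entries of $h$, indexed by $C$.

On the *chart* $h_j\ne0$, column $j$ is determined by the remaining columns $w_{-j}$ and by $h$. These are free coordinates on the chart. Call a point *generic* if no entry of $h$ is zero. Generic points are dense.

A function on $\mathcal V_C$ is *regular* if, on each chart $h_j\ne0$, it is a polynomial in $w_{-j}$, $h$ and $1/h_j$. A regular function that vanishes on $\{h_c=0\}$ remains regular after division by $h_c$, because $h_c$ is a coordinate on every chart.

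Call $N$ *admissible with weights* $(\mu_c)_{c\in C}$ if it is regular, is not identically zero, and satisfies

$$
N(w,th)=t^{-1}N(w,h),\qquad
N(wD,D^{-1}h)=N(w,h)\prod_{c\in C}D_{cc}^{\mu_c}
$$

for all $t\ne0$ and all invertible diagonal matrices $D$. Here the $\mu_c$ are integers.

On the chart $h_j\ne0$, the first identity gives $N=h_j^{-1}f(w_{-j},h_{-j}/h_j)$ for a polynomial $f$. Varying only $D_{jj}$ shows that $f$ is homogeneous of degree $\mu_j-1$ in its second argument. Therefore

$$
\mu_j\ge1,\qquad\text{and if }\mu_j=1\text{ then }N=f(w_{-j})/h_j\text{ on that chart.} \tag{8}
$$

The *excess* of $N$ is $e=\sum_{c\in C}(\mu_c-1)$.

**Step 2: the initial function.** Split $\Xi$ into parts according to the numbers $o_x$ of departures from each state $x$. Rescaling the two rows of a state preserves $\mathcal V$, so every part vanishes where $h_ah_b=0$. Replace $\Xi$ by a part that does not vanish on all of $\mathcal V$.

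A walk enters $c$ exactly $o_c-\mathbf 1\{c=s\}+\mathbf 1\{c\text{ is its endpoint}\}$ times. Hence $N=\Xi/(h_ah_b)$ is admissible on $\mathcal V_{\mathcal X}$, with

$$
\mu_c=o_c-\mathbf 1\{c=s\}+\mathbf 1\{c=a\}+\mathbf 1\{c=b\},\qquad e=m+1-K. \tag{9}
$$

By (8), $o_c\ge1$ for $c\notin\{a,b\}$. So every walk of $\Xi$ visits every state.

Consider a partition of $\mathcal X$ into *groups*, each of which meets $C$. A *region* is a nonempty union of groups. A region $B$ is *closed* for $w$ if $w(x,y;c)=0$ whenever $x\in B$ and $c\in C\setminus B$. We use the following two conditions, at generic points.

- **(i)** $N=0$ whenever some region $B\ne\mathcal X$ containing $s$ is closed.
- **(ii)** $N=0$ whenever two disjoint regions are closed.

The initial $N$ satisfies both for the partition into singletons. Indeed, its walks start at $s$ and visit every state, while a walk of nonzero weight cannot leave a closed region.

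*Claim.* If an admissible $N$ satisfies (i) and (ii) for a partition into $g$ groups, then $e\ge g-2$.

With (9) and $g=K$, the claim gives $m\ge2K-3$. We prove it by induction on $|C|+g$.

**Step 3: choosing a group.** Call a group $J$ *tight* if $\mu_c=1$ for all $c\in J\cap C$. Call it *idle* if setting the rows of its states to zero never changes $N$.

At most one group is idle. Otherwise we could close two groups without changing $N$, and (ii) would give $N\equiv0$.

If every tight group is idle or contains $s$, then at most two groups are tight. Every other group contributes at least one to $e$, and the claim holds.

Otherwise, take a tight group $J$ that is not idle and does not contain $s$. Fix $j\in J\cap C$, and write $N=f(w_{-j})/h_j$ as in (8). Since $J$ is not idle, $f$ depends on some entry $w(\rho;c)$, where $\rho$ is a row of a state in $J$ and $c\in C\setminus\{j\}$.

On $\{h_j=0\}$, column $j$ is unconstrained, and $N$ is linear in that column because $\mu_j=1$. Let $N_1$ be the coefficient of $w(\rho;j)$ there. It is a regular function on $\mathcal V_{C\setminus\{j\}}$, and it satisfies the two scaling identities with the remaining weights.

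Take a generic point $(w',h')$ of $\mathcal V_{C\setminus\{j\}}$ and any $i\in C\setminus\{j\}$. For $\varepsilon\ne0$, form a point $q_\varepsilon$ as follows:

- append the entry $h_j=\varepsilon$;
- append a column $j$ with $1$ in row $\rho$ and $0$ elsewhere;
- subtract $\varepsilon/h'_i$ from the entry $(\rho;i)$.

Then $q_\varepsilon$ is a generic point of $\mathcal V_C$, and

$$
N_1(w',h')=\lim_{\varepsilon\to0}N(q_\varepsilon). \tag{10}
$$

**Step 4: if $N_1\not\equiv0$, delete a column.** Suppose that $J\cap C=\{j\}$. Then the region $\mathcal X\setminus J$ contains $s$ and is closed at $q_\varepsilon$. By (i) and (10), $N_1\equiv0$, a contradiction.

We can therefore choose $i$ in $J$. The only nonzero entries that we append or change then have both row and column in $J$. So every region closed for $w'$ is closed at $q_\varepsilon$. By (10), $N_1$ satisfies (i) and (ii) for the same partition, whose groups all still meet $C\setminus\{j\}$. It has the same excess and one column fewer, so induction gives $e\ge g-2$.

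**Step 5: if $N_1\equiv0$, merge two groups.** The derivative

$$
\partial=h_j\frac{\partial}{\partial w(\rho;c)}-h_c\frac{\partial}{\partial w(\rho;j)}
$$

is taken along a direction that preserves $wh=0$. It maps regular functions to regular functions. On $\{h_j=0\}$ we have $\partial N=-h_cN_1=0$. Hence $N_2=\partial N/h_j$ is regular.

On the chart $h_j\ne0$,

$$
N_2=\frac1{h_j}\,\frac{\partial f}{\partial w(\rho;c)}\not\equiv0 .
$$

So $N_2$ is admissible, with $\mu_c$ lowered by one and the other weights unchanged. By (8), the original $\mu_c$ was at least two. Since $J$ is tight, $c$ belongs to a different group $J'$.

Merge $J$ and $J'$. Moving in the direction of $\partial$ changes only entries whose row and column lie in the merged group. It therefore keeps every closed region of the new partition closed, and $N_2$ inherits (i) and (ii). The excess and the number of groups have both dropped by one. Induction gives $e-1\ge g-3$, which proves the claim. ∎

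**Lemma 3.7.** *Let $T\le2K-2$, and let the numbers $\theta\cdot x$ be distinct. Suppose that, given $X_1=s$, a statistic $\varphi$ has mean zero at $\theta$ for every type. Then it has mean zero at every $\theta'$ for every type.*

*Proof.* Let $\Theta$ be the walk form of degree $T$ in which each walk has coefficient $\varphi(x_1,y_1,\dots,x_T,y_T)$. Summing over the last state shows that the mean of $\varphi$ is $\Theta(w,\mathbf 1)$.

Let $L=\{v:v\mathbf 1=0\}$. A walk form $\Psi$ that vanishes on $L\times\{\mathbf 1\}$ vanishes on $\mathcal V$. Indeed, at a generic point of $\mathcal V$,

$$
\Psi(w,h)=h_s\Psi(v,\mathbf 1),\qquad v(x,y;x')=w(x,y;x')\,h_{x'}/h_x,
$$

and this $v$ lies in $L$.

Let $E_{x,y}$ be the matrix with a single $1$, at the loop entry $(x,y;x)$. Put

$$
F_x=E_{x,1}-E_{x,0},\qquad
\Delta(p)=\sum_xE_{x,0}+\sum_xp_xF_x\quad(p\in\mathbb R^{\mathcal X}).
$$

Let $U$ be the linear span of the matrices $\Delta(p)$, and let $\partial_u$ denote differentiation in the direction $u$. Deleting a loop from a walk leaves a walk that visits the same states. So derivatives of walk forms in directions from $U$ are walk forms.

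Write $p(\alpha)$ for the vector (2) at $\theta$. For fixed $\alpha$, the matrices $w$ of the model fill a relatively open subset of $\Delta(p(\alpha))+L$. Hence $\Theta(v+\Delta(p(\alpha)),\mathbf 1)=0$ for all $v\in L$. In the expansion

$$
\Theta(v+\Delta(p),\mathbf 1)=\sum_{k=0}^T\frac1{k!}\,\partial_{\Delta(p)}^k\Theta(v,\mathbf 1), \tag{11}
$$

the $k$th term is homogeneous of degree $T-k$ in $v$. Thus each term vanishes when $v\in L$ and $p=p(\alpha)$.

We show by induction on $k$ that every $k$-fold derivative of $\Theta$ in directions from $U$ vanishes on $\mathcal V$. The case $k=0$ follows from the first term of (11). For $k\ge1$, fix $v\in L$ and consider the polynomial

$$
Q(p)=\partial_{\Delta(p)}^k\Theta(v,\mathbf 1).
$$

Take a monomial in $p$ that contains $p_ap_b$ with $a\ne b$. Its coefficient in $Q$ is a multiple of $\Xi(v,\mathbf 1)$, where

$$
\Xi=\partial_{F_a}\partial_{F_b}\Theta'
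$$

and $\Theta'$ is a $(k-2)$-fold derivative of $\Theta$ in directions from $U$. Every walk of $\Xi$ visits $a$ and $b$, and its degree is at most $T-2\le2K-4$.

If $(w,h)\in\mathcal V$ and $h_a=0$, then $(w+tF_a,h)\in\mathcal V$ for all $t$. By induction, $\partial_{F_b}\Theta'$ vanishes along this line, so $\Xi(w,h)=0$. The same argument applies when $h_b=0$. Lemma 3.6 now forces $\Xi$ to vanish on all of $\mathcal V$.

Therefore $Q$ has no mixed monomials:

$$
Q(p)=c_0+\sum_x\sum_{i\ge1}c_{x,i}\,p_x^i .
$$

With $t=e^\alpha$, we have $p_x(\alpha)=t/(t+e^{-\theta\cdot x})$. These rational functions have distinct poles, so $1$ and their positive powers are linearly independent. Since $Q(p(\alpha))=0$ for all $\alpha$, we get $Q\equiv0$.

Multiples of the matrices $\Delta(p)$ are dense in $U$. So the homogeneous polynomial $u\mapsto\partial_u^k\Theta(v,\mathbf 1)$ vanishes on $U$. By polarization, all $k$-fold derivatives in directions from $U$ vanish on $L\times\{\mathbf 1\}$, and hence on $\mathcal V$. This completes the induction.

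It follows that (11) is zero for all $v\in L$ and all $p$. This includes every type at every $\theta'$. ∎

The last step is a convexity argument of the kind used by Chamberlain (2010) and by Bonhomme, Dano and Graham (2023).

**Lemma 3.8.** *Let $P_{\theta,\xi}$ be laws on a finite set that are continuous in $\theta$ and real-analytic in $\xi$, where $\xi$ ranges over a connected open set. Fix $\theta$. Suppose that every statistic with mean zero under all $P_{\theta,\xi}$ has mean zero under all $P_{\theta',\xi}$. Let $\pi$ be a law of $\xi$ whose support has nonempty interior. Then, for every $\theta'$ near $\theta$, the mixture $\bar P=\int P_{\theta,\xi}\,d\pi(\xi)$ is a finite mixture of the laws $P_{\theta',\xi}$.*

*Proof.* Let $\mathcal C$ and $\mathcal A$ be the convex and affine hulls of the laws $P_{\theta,\xi}$. Every affine function on probability vectors is the mean of a statistic. So the hypothesis says that every $P_{\theta',\xi}$ lies in $\mathcal A$.

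Suppose that $\bar P$ is not interior to $\mathcal C$ in $\mathcal A$. Then some affine function is nonnegative on $\mathcal C$, zero at $\bar P$, and not identically zero on $\mathcal A$. Its value at $P_{\theta,\xi}$ vanishes on the support of $\pi$. By analyticity it vanishes for every $\xi$, a contradiction.

Thus $\bar P$ is interior, in $\mathcal A$, to the convex hull of finitely many laws $P_{\theta,\xi_i}$. This remains true when these points move slightly within $\mathcal A$. In particular, it holds for the laws $P_{\theta',\xi_i}$ when $\theta'$ is near $\theta$. ∎

*Proof of Theorem 3.5, part 2.* Apply Lemmas 3.7 and 3.8 conditionally on each value of $X_1$, and intersect the $K$ neighborhoods. Keep the law of $X_1$ unchanged. Every $\theta'$ in the intersection then reproduces the law of the record. ∎

**Remark.** The finitely many types in Lemma 3.8 can be perturbed to have distinct intercepts. So identification also fails in the formulation where $G$ is an unknown function of $\alpha$.

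### 3.4 Time-Varying Feedback

Now replace $G$ in (3) by a positive kernel $G_t$, so that the type is $\xi=(\alpha,G_1,\dots,G_{T-1})$. The feedback is still first-order Markov, but the grouped chain is no longer time-homogeneous.

**Theorem 3.9.** *In this model, let $T$ be arbitrary. Suppose that the numbers $\theta\cdot x$ are distinct, and that for each $s$ the support of $\xi$ given $X_1=s$ has nonempty interior. Then the identified set contains a neighborhood of $\theta$.*

*Proof.* Fix $s$. By Lemma 3.8, it suffices to show that a statistic $\varphi$ with mean zero for every type is zero on all records starting at $s$.

First fix $\alpha$, $t$ and $x$. We claim that the probabilities of the histories $(x_1=s,y_1,\dots,y_{t-1},x_t=x)$ are linearly independent functions of $G_1,\dots,G_{t-1}$. This is clear for $t=1$. For $t\ge2$, a linear combination of them has the form

$$
\sum_{x',y'}G_{t-1}(x\mid x',y')\,P(y'\mid x')\,R_{x',y'},
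$$

where $R_{x',y'}$ is a combination of probabilities of histories ending with $x_{t-1}=x'$. The numbers $G_{t-1}(x\mid x',y')$ vary freely in $(0,1)$. If the combination vanishes identically, so does each $R_{x',y'}$, and the claim follows by induction.

Now let $T\ge2$. For a history $H$ ending with $x_{T-1}$, put

$$
\bar\varphi_\alpha(H,y,a)=(1-p_a)\,\varphi(H,y,a,0)+p_a\,\varphi(H,y,a,1).
$$

Move a small amount of mass in $G_{T-1}(\cdot\mid x,y)$ from $b$ to $a$. The mean of $\varphi$ stays zero, so

$$
\sum_{H:\ x_{T-1}=x}\Pr(H)\,\big[\bar\varphi_\alpha(H,y,a)-\bar\varphi_\alpha(H,y,b)\big]=0 .
$$

By the claim, every bracket is zero, for every $\alpha$. The functions $1$, $p_a(\alpha)$ and $p_b(\alpha)$ are linearly independent when $a\ne b$. Hence $\varphi$ does not depend on $(x_T,y_T)$.

Repeating the argument reduces to $T=1$. There, the linear independence of $1$ and $p_s(\alpha)$ gives $\varphi=0$. ∎

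## 4 Conclusion and Future Work

We have determined when heterogeneous Markov feedback allows identification in the fixed-effects logit model. If the feedback rule may vary over time, no panel length suffices. If it is constant over time, a covariate with $K$ values requires exactly $2K-1$ periods. The positive result comes from the time-homogeneous grouped chain, whose paths can be recombined to reproduce a controlled experiment.

Several questions remain. We have not determined the exact threshold for dynamic logit models. Our estimator uses few of the available moment conditions, and its weight $\omega$ can be very small when $K$ is large, so efficient estimation needs further study. It would also be useful to know how wide the identified set is below the threshold.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n$, $T$ | Numbers of agents and periods |
| $\mathcal X$, $K$ | Set of covariate values and its size |
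| $\theta$ | Common response coefficient |
| $\xi=(\alpha,G)$ | An agent's intercept and feedback rule |
| $w(x,y;x')$ | Weight of one step of the grouped chain |
| $W$, $\tau_z$ | State transition matrix and a principal minor of $I-W$ |
| $s$, $\gamma$ | Initial state and initial walk |
| $\omega$ | Positive weight in the rewinding theorem |
| $\mathcal V$ | Pairs $(w,h)$ with $h\ne0$ and $wh=0$ |
| $\mu_c$, $e$ | Weights and excess of an admissible function |
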